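# The Evaluation Complexity of Equality Constrained Optimization under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower order augmented Lagrangians are exact for equality constrained problems that satisfy only a Hölder error bound of order $\alpha\in(0,1)$. We determine how many evaluations it takes to exploit this property. Suppose that the objective is Lipschitz and bounded below on the feasible set, that the data have Lipschitz $p$-th derivatives, and that a feasible point is given. Put $q=(p+1)\alpha$. For every integer $1\le j<q$, a method that globally minimizes Taylor models of the lower order function, with a fixed penalty parameter, approaches an $\epsilon$-stationary point of order $j$ in $O(\epsilon^{-q/(q-j)})$ evaluations. Stationarity is measured on the feasible set itself, and multipliers need not exist. Our main result is a matching lower bound, valid when $p\ge2$ or $\alpha\le1/2$ and the constants of the problem class are large enough. No deterministic or randomized method has a better dimension-free bound, apart from a power of $\log(1/\epsilon)$. For $j\ge q$, no dimension-free polynomial bound exists.

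**Key words:** *equality constrained optimization, lower order augmented Lagrangian, error bound, evaluation complexity, lower bound*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05*

## 1 Introduction

Results on penalty and augmented Lagrangian methods for nonconvex programs are of three kinds: (i) minimizers of the unconstrained problems solve the constrained problem; (ii) the points that an algorithm produces approach stationary points of the constrained problem; (iii) they do so within a stated number of evaluations. This paper concerns (ii) and (iii) for degenerate constraints.

Lower order functions, which penalize the constraint violation to a power $\alpha<1$, give results of the first kind under very weak hypotheses [11, 14]. A Hölder error bound of order $\alpha$ suffices, and analytic constraints satisfy such a bound on compact sets. Huang and Yang [12] obtained results of the second kind for first- and second-order stationary points. They assumed that the penalty parameter tends to infinity and that the linear independence constraint qualification (LICQ) holds at the limit. Under LICQ, however, the $l_1$ penalty is already locally exact. Their theorems therefore leave open whether stationary points can be computed, and at what cost, for the problems that actually need a lower order. Such problems may have no Lagrange multipliers; see [17] for conditions under which multipliers do exist.

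Results of the third kind are well developed in other settings. Without constraints, $\Theta(\epsilon^{-(p+1)/p})$ evaluations of derivatives up to order $p$ are necessary and sufficient for an $\epsilon$-stationary point [3, 4]. Cartis, Gould and Toint obtained the bound $O(\epsilon^{-(p+1)/(p+1-j)})$ for stationarity of order $j$ when the feasible set is known [6], and treated composite functions with a Lipschitz outer function in [7]. Chen and Toint [8] showed that non-Lipschitz powers of norms of *affine* maps leave this exponent unchanged. Lower bounds for constraints accessed through projections are given in [18].

For general nonlinear constraints, the bounds known to us concern approximate KKT or Fritz John type conditions [2, 5, 10]. Some of them assume a Polyak–Łojasiewicz inequality for the violation [10]. When the constraints are degenerate, such conditions can hold far from every stationary point.

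We measure stationarity by the decrease of the objective that is available on the feasible set. Assume a Lipschitz objective, Lipschitz $p$-th derivatives, an error bound of order $\alpha$ and a feasible starting point with bounded optimality gap. Put
$$q=(p+1)\alpha .$$
Let $N_j(\epsilon)$ be the least number of evaluations, uniformly in the dimension, with which a randomized method can approach an $\epsilon$-stationary point of order $j$. Suppose that $p\ge2$ or $\alpha\le1/2$, and that the constant defining the problem class is large enough. Theorem 4.2 states that, for small $\epsilon$,
$$\frac{\epsilon^{-q/(q-j)}}{\log^{A}(1/\epsilon)}\ \le\ N_j(\epsilon)\ \le\ C\,\epsilon^{-q/(q-j)}\qquad\text{if } j<q,$$
and that $N_j(\epsilon)$ grows faster than every power of $1/\epsilon$ if $j\ge q$.

For example, take a square root error bound. First-order stationarity then has exponent $3$ when $p=2$, against $3/2$ without constraints. Second-order stationarity has polynomial complexity exactly when $p\ge4$.

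The upper bound is attained by minimizing models of the lower order augmented Lagrangian with a fixed penalty parameter. For analytic problems with a bounded set of nearly feasible points, and $p$ large enough, all limit points of this method are local minimizers. As in [6, 7], only evaluations are counted. The models are minimized globally, which can be expensive.

The proof of the upper bound adapts the regularization argument of [3, 7]. Most of the work lies in the lower bound. We use chains of hidden coordinates, random rotations and a radial term, following [4, 16]. A single chain is not enough here, because the error bound restricts the height of a function that the constraints can encode at a given length scale. We therefore nest chains of different scales in a tree, somewhat in the spirit of Whitney's example [15], and encode each scale by two equations. For hardness results on general Lipschitz functions, see [13].

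## 2 Lower Order Augmented Lagrangian and Stationarity

Consider the program
$$\text{(CP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)=0,\quad i=1,\dots,m,\quad x\in R^n,$$
with feasible set $X$ and a given point $x_0\in X$. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear maps. One of the two lower order augmented Lagrangians studied in [12] is
$$\bar L^\alpha(x,y,r)=f(x)+\langle y,g(x)\rangle+r\|g(x)\|_\infty^\alpha .$$
Throughout, $0<\alpha<1$. Near $X$ the last term dominates the multiplier term, and we shall take $y=0$.

**Definition 2.1.** Let $p\ge1$ be an integer and $K\ge1$. The class $\mathcal P(p,\alpha,K)$ consists of all problems (CP), with arbitrary $n$ and $m$, such that

(A1) $f$ and the $g_i$ are $C^p$, $\|\nabla f\|\le K$, and $D^pf$ and each $D^pg_i$ are $K$-Lipschitz;

(A2) $\operatorname{dist}(x,X)\le K\|g(x)\|_\infty^\alpha$ whenever $\|g(x)\|_\infty\le1$;

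(A3) $f(x_0)-\inf_Xf\le K$.

**Definition 2.2.** For $x\in X$ and $\rho>0$, let
$$\omega(x,\rho)=f(x)-\min\{f(z):z\in X,\ \|z-x\|\le\rho\}.$$
Let $j\ge1$ be an integer. The point $x$ is *stationary of order $j$* if $\omega(x,\rho)=o(\rho^j)$ as $\rho\downarrow0$. It is *$(j,\epsilon)$-stationary* if $\omega(x,\rho)\le\epsilon\rho^j$ for some $\rho\in(0,1]$.

This is the scaling used in [7], applied to $f$ on $X$ rather than to a Taylor polynomial.

**Remark 2.1.** If $T_X(x)$ denotes the tangent cone, then
$$\limsup_{\rho\downarrow0}\omega(x,\rho)/\rho=\max\{-\nabla f(x)^Td:\ d\in T_X(x),\ \|d\|\le1\}. \tag{1}$$
Thus stationarity of order one is B-stationarity. Under LICQ, (1) is the least norm of the gradient of the Lagrangian. Under LICQ and for $C^2$ data, stationarity of order two is the second-order necessary condition of [12].

A feasible point at which (1) is less than $\epsilon$ is $(1,\epsilon)$-stationary. Conversely, let $\omega(x,\rho)\le\epsilon\rho$. A minimizer of $f+2\epsilon\|\cdot-x\|$ over the feasible points within distance $\rho$ of $x$ lies within $\rho/2$ of $x$, and there (1) is at most $2\epsilon$.

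**Definition 2.3.** An *evaluation* returns the derivatives of orders $0,\dots,p$ of $f$ and $g$ at one point. A *method* chooses each evaluation point, and its output, as a measurable function of the previous answers and a random seed. It may know $p,\alpha,K,j,\epsilon,n,m$ and $x_0$. We let $N_j(\epsilon)$ be the least $N$ for which some method, on every problem in $\mathcal P(p,\alpha,K)$, uses at most $N$ evaluations and with probability at least $1/2$ returns a point within distance $\epsilon$ of a $(j,\epsilon)$-stationary point.

The smoothing method of [12] need not find such points.

**Example 2.1.** Let $f(x)=cx_1-x_2$ with $c\ne0$, and $g(x)=x_2(x_1^2+x_2^2)$. Then $X$ is the $x_1$-axis, (A2) holds with $\alpha=1/3$, and there is no stationary point. The smoothed function of [12], with $y=0$ and smoothing parameter $e$, is $f+r(g^2+e^2)^{1/6}$.

Substitute $x=t\xi$ with $t=e^{1/3}r^{-1/5}$, divide by $t$ and subtract a constant. This gives
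$$f(\xi)+r^{6/5}\big[(1+r^{-6/5}g(\xi)^2)^{1/6}-1\big],$$
which tends to $f+g^2/6$ in $C^2$ on bounded sets as $r\to\infty$. For $c=0$ the limit has the critical point $(0,1)$, with Hessian $\operatorname{diag}(2/3,5)$. Hence, for small $c\neq0$ and large $r$, the smoothed functions have strict local minimizers that converge to the nonstationary origin as $e\downarrow0$.

## 3 Convergence Analysis

In this section $q=(p+1)\alpha>1$.

### 3.1 A Regularized Model Method

Put $\phi(x)=\|g(x)\|_\infty^\alpha$ and $F(x)=\bar L^\alpha(x,0,r)=f(x)+r\phi(x)$. Fix
$$r\ge\max\{3K^3,\ 3K^2(18K^{q+1})^{1/(q-1)}\},\qquad \Gamma=(1+r)K. \tag{2}$$
Let $T_p$ denote the Taylor polynomial of degree $p$. Starting from $x_0$, set $x_{k+1}=x_k+d_k$, where $d_k$ is a global minimizer over $\|d\|\le1$ of
$$m_k(d)=T_pf(x_k,d)+r\|T_pg(x_k,d)\|_\infty^\alpha+2\Gamma\|d\|^q. \tag{3}$$
Write $\Delta_k=F(x_k)-F(x_{k+1})$, and let $\bar x_k$ be a point of $X$ nearest to $x_k$.

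**Lemma 3.1.** For a problem in $\mathcal P(p,\alpha,K)$ we have $\Delta_k\ge0$, $\sum_k\Delta_k\le K$, $\phi(x_k)\le1$ and $\|x_k-\bar x_k\|\le\Delta_k$. Moreover,
$$f(\bar x_k)\le F(x_k)\le F(z)+3\Gamma\|z-x_k\|^q+\Delta_k\qquad\text{whenever }\|z-x_k\|\le1. \tag{4}$$

**Proof.** By (A1) and the subadditivity of $t\mapsto t^\alpha$, for $\|d\|\le1$ we have
$$\big|F(x_k+d)-m_k(d)+2\Gamma\|d\|^q\big|\le K\|d\|^{p+1}+rK^\alpha\|d\|^q\le\Gamma\|d\|^q .$$
Therefore $F(x_{k+1})\le m_k(d_k)\le m_k(d)\le F(x_k+d)+3\Gamma\|d\|^q$. This gives the second inequality in (4). Taking $d=0$ gives $\Delta_k\ge0$.

Let $f_*=\inf_Xf$ and $\phi_k=\phi(x_k)$. We show by induction that $\phi_k\le3K^2/r$, which is at most $1/K$. This is true for $k=0$. If it is true for $k$, then (A2) gives
$$\|x_k-\bar x_k\|\le K\phi_k\le1,\qquad f(x_k)\ge f(\bar x_k)-K^2\phi_k. \tag{5}$$
Hence $f(x_{k+1})\ge f_*-K^2-K$, and $r\phi_{k+1}\le f(x_0)-f(x_{k+1})\le3K^2$. This completes the induction.

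By (5), $F(x_k)\ge f(\bar x_k)+\frac{2r}3\phi_k\ge f_*$. This proves the first inequality in (4), and also $\sum_k\Delta_k\le K$.

Finally, take $z=\bar x_k$ in (4). Using (2), we get
$$\tfrac{2r}3\phi_k\le3\Gamma K^q\phi_k^q+\Delta_k\le6rK^{q+1}(3K^2/r)^{q-1}\phi_k+\Delta_k\le\tfrac r3\phi_k+\Delta_k .$$
Thus $\|x_k-\bar x_k\|\le K\phi_k\le3K\Delta_k/r\le\Delta_k$. □

### 3.2 Convergence Results

**Theorem 3.1.** Apply method (2)–(3) to a problem in $\mathcal P(p,\alpha,K)$ with $q>1$. Let $j<q$ and $0<\epsilon\le1$, and put $C_1=3\cdot2^q\Gamma+1$ and $\rho=(\epsilon/C_1)^{1/(q-j)}$.

(i) The first index $k$ with $\Delta_k\le\rho^q$ satisfies $k\le K(C_1/\epsilon)^{q/(q-j)}$. For this index, $\|x_k-\bar x_k\|\le\epsilon$ and $\omega(\bar x_k,\rho)\le\epsilon\rho^j$.

(ii) Every limit point $x^*$ of $\{x_k\}$ is feasible and satisfies $\omega(x^*,\rho')\le3\Gamma(\rho')^q$ for $0<\rho'<1$. In particular, it is stationary of every order less than $q$.

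**Proof.** (i) The bound on $k$ follows from $\sum_k\Delta_k\le K$. We have $\rho\le1/2$ and $\|x_k-\bar x_k\|\le\rho^q\le\min\{\rho,\epsilon\}$. A feasible $z$ within $\rho$ of $\bar x_k$ is therefore within $2\rho\le1$ of $x_k$. By (4),
$$\omega(\bar x_k,\rho)\le3\Gamma(2\rho)^q+\rho^q=C_1\rho^q=\epsilon\rho^j .$$

(ii) Since $\Delta_k\to0$, we have $\bar x_k\to x^*$ along the relevant subsequence. Pass to the limit in (4) for $z\in X$ with $\|z-x^*\|<1$. □

**Corollary 3.1.** Let $f$ and $g$ be real analytic, let $\Omega=\{x:\|g(x)\|_\infty\le1\}$ be bounded, and let $x_0\in X$. There are $\alpha\in(0,1)$ and $p_0$ with the following property. For every $p\ge p_0$ and all sufficiently large $K$ (depending on $p$), the iterates of (2)–(3) are bounded and all their limit points are local minimizers of (CP).

**Proof.** The Łojasiewicz inequality [1, Theorem 6.4] gives (A2) for some $\alpha\in(0,1)$ and $K$. The iterates stay in $\Omega$, and the preceding proofs use (A1) only on a ball containing the unit neighbourhood of $\Omega$. So Theorem 3.1 applies for large $K$.

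The function $\omega$ is globally subanalytic on $X\times(0,1]$. By piecewise uniform asymptotics [9, Section 5], there is a finite set $Q$ of exponents such that, for each $x\in X$, either $\omega(x,\rho)=0$ for small $\rho$, or $\omega(x,\rho)\sim c\rho^s$ with $c>0$ and $s\in Q$. If $q$ exceeds $1$ and every element of $Q$, then Theorem 3.1(ii) excludes the second alternative. □

## 4 Lower Complexity Bounds

Until Theorem 4.2, we assume that $q\ge1$ and that $p\ge2$ or $\alpha\le1/2$. Fix an integer $j\ge1$ and put $\theta=j/q$ and $\kappa=1/\alpha$. The letter $C$ denotes constants that depend only on $p,\alpha$ and $j$.

We first construct a function that takes many evaluations to maximize. It is a sum of $\ell$ pieces, and the $i$-th piece has height $a_i$ and length scale $a_i^{1/q}$. We then show that constraints satisfying (A1) and (A2) can encode any such sum.

### 4.1 A Tree of Hidden Coordinates

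Let $\mu\in(0,1/2]$ be an absolute constant, to be fixed in Lemma 4.2. Take an integer $\ell\ge1$ and $\tau\in(0,1)$ such that
$$\tau^{\theta^i}\le\mu/3,\qquad i=0,\dots,\ell-1. \tag{6}$$
Set $a_\ell=1$ and, for $i=\ell,\dots,1$,
$$a_{i-1}=\tau a_i^\theta,\qquad \delta_i=a_i^{1/q},\qquad b_i=\Big\lfloor\frac{\mu a_i}{3a_{i-1}}\Big\rfloor .$$
Then $a_{i-1}/a_i=\tau^{\theta^{\ell-i}}\le\mu/3$. Hence the $\delta_i$ increase to $\delta_\ell=1$, and
$$a_{i-1}=\tau\delta_i^j,\quad a_i^\kappa=\delta_i^{p+1},\quad a_i\le\delta_i,\quad b_i\ge\frac{\mu a_i}{6a_{i-1}},\quad a_0=\tau^{1+\theta+\dots+\theta^{\ell-1}}. \tag{7}$$

Fix $C^\infty$ functions $\nu$ and $\sigma$ on $R$ as follows.

- The function $\nu$ is even, is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Put $\beta=1-\nu$.
- The function $\sigma$ is odd and nondecreasing, with $|\sigma|\le1$. It vanishes on $[0,1/4]$, is constant on $[2,\infty)$, and satisfies $\sigma'\ge1/2$ on $[1/2,1]$.

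Consider the rooted tree whose root has level $\ell+1$ and in which each vertex $v$ of level $i+1$ has an ordered set $\mathrm{ch}(v)$ of $b_i$ children of level $i$. The leaves have level $1$. Let $V$ be the set of vertices other than the root. The word "ancestor" will always exclude the root.

We use one variable $t_c$ for each $c\in V$ and one further variable $t_*$. For $c$ of level $i$, put $\xi_c=t_c/\delta_i$ and
$$E_c=\sum_{e\text{ an earlier sibling of }c}\nu(\xi_e),\qquad \pi_c=\nu(E_c)-\nu\big(E_c+\nu(\xi_c)\big).$$
The $\pi_c$ are nonnegative, and their sum over a set of siblings telescopes to at most $1$. They act as a smooth selector of the first sibling whose coordinate is still small.

For a leaf $c$, put $\lambda_c=1$ and $\Phi_c=0$. For $v$ of level $i+1$, define recursively
$$\lambda_v=\beta\Big(\frac1{b_i}\sum_{c\in\mathrm{ch}(v)}\beta(\xi_c)\Big),\qquad
\Phi_v=\sum_{c\in\mathrm{ch}(v)}\Big[a_{i-1}\sigma(\xi_c)+\pi_c\big(\mu^2a_{i-1}\lambda_c\sin\xi_c+\Phi_c\big)\Big]. \tag{8}$$
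The functions $\lambda_v$ and $\Phi_v$ depend only on the coordinates of proper descendants of $v$. By induction on the level,
$$|\Phi_v|\le b_ia_{i-1}+(\mu^2+\mu)a_{i-1}\le\mu a_i\qquad\text{for $v$ of level } i+1. \tag{9}$$
Write $\Phi$ for the function attached to the root. Let $\Pi_c$ be the product of the factors $\pi$ over $c$ and its ancestors, with the value $1$ at the root. Unfolding (8) gives
$$\Phi=\sum_{i=1}^\ell\ \sum_{c\text{ of level }i}a_{i-1}\Big[\Pi_{\mathrm{parent}(c)}\,\sigma(\xi_c)+\mu^2\,\Pi_c\lambda_c\sin\xi_c\Big]. \tag{10}$$

Below, $\partial_d^s$ denotes the $s$-th derivative along a unit vector $d$.

**Lemma 4.1.** For every $s\ge0$ there is a constant $C_s$, depending only on $s$ and $\nu$, such that for every $v$ of level $i+1$,
$$\sum_{c\in\mathrm{ch}(v)}|\partial_d^s\pi_c|\le C_s\delta_i^{-s}.$$

**Proof.** By scaling we may take $\delta_i=1$. Since $\nu\ge0$ and $\nu''$ is bounded, $(\nu')^2$ is at most a constant times $\nu$. Put $z_c=\nu(\xi_c)+d_c^2$. It follows that each $|\partial_d^s\nu(\xi_c)|$, $s\ge0$, is at most a constant times $z_c$.

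If $E_c>1$, then $\pi_c$ vanishes near the point considered. The remaining children form an initial segment, on which $\sum z_c\le3$. For these children,
$$\pi_c=-\nu(\xi_c)\int_0^1\nu'\big(E_c+u\,\nu(\xi_c)\big)\,du,$$
and the derivatives along $d$ of the argument of $\nu'$ are bounded by constants. Hence $|\partial_d^s\pi_c|$ is at most a constant times $z_c$. Summing over $c$ proves the lemma. □

Call a vertex *unfinished* if it has a child $c$ with $|\xi_c|<1$.

**Lemma 4.2.** There are absolute constants $\mu\in(0,1/2]$ and $\gamma_0\in(0,1]$ with the following property. Suppose that the root is unfinished at $t$. Then there is $c\in V$ with $|t_c|<1$ such that increasing $t_c$ by any $h\in[0,\gamma_0\delta_1]$ increases $\Phi$ by at least $\gamma_0\tau\delta_1^{j-1}h$.

**Proof.** Among the unfinished vertices with $\Pi_v=1$, which include the root, choose one of the lowest level, say $i+1$. Let $c$ be a child of $v$. As a function of $\xi_c$ alone,
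$$\Phi=\text{constant}+\mu^2a_i\lambda_v\sin\xi_v+\Phi_v,$$
where the middle term is absent if $v$ is the root.

The first two derivatives of $\lambda_v$ in $\xi_c$ are $O(1/b_i)$. By (7), those of the middle term are $O(\mu a_{i-1})$. By Lemma 4.1 and (9), the same holds for the part of $\Phi_v$ that involves the factors $\pi$. Thus, with an absolute constant $C_0$ and for all values of $\xi_c$,
$$\Big|\frac{\partial\Phi}{\partial\xi_c}-a_{i-1}\sigma'(\xi_c)\Big|\le C_0\mu a_{i-1},\qquad\Big|\frac{\partial^2\Phi}{\partial\xi_c^2}\Big|\le C_0a_{i-1}. \tag{11}$$
Fix $\mu=\min\{1/2,\,1/(4C_0)\}$.

If some child has $1/2\le|\xi_c|<1$, then (11) gives $\partial\Phi/\partial\xi_c\ge a_{i-1}/4$ for that child.

Otherwise, let $c$ be the first child with $|\xi_c|<1/2$. Its earlier siblings satisfy $|\xi_e|\ge1$, so $\pi_c=1$ and $\Pi_c=1$. By the choice of $v$, the vertex $c$ is not unfinished, and so $\lambda_c=1$. The factors $\pi$ and $\lambda_v$ are locally constant in $\xi_c$, and $\sigma'\ge0$. Hence $\partial\Phi/\partial\xi_c\ge\mu^2a_{i-1}\cos\xi_c$.

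In both cases $\partial\Phi/\partial\xi_c\ge\mu^2a_{i-1}/2$. By (11), for a small absolute $\gamma_0$, increasing $t_c$ by $h\le\gamma_0\delta_i$ increases $\Phi$ by at least $\gamma_0a_{i-1}h/\delta_i$. Finally, $a_{i-1}/\delta_i=\tau\delta_i^{j-1}\ge\tau\delta_1^{j-1}$. □

Lemma 4.2 handles short steps. The variable $t_*$ will handle long ones. Put $\delta_{\ell+1}=4$ and
$$B_i=\tau|t_*|^j\big[\nu(t_*/\delta_{i+1})-\nu(t_*/\delta_i)\big],\qquad B=\sum_{i=1}^\ell B_i .$$
Then $0\le B\le\tau|t_*|^j$, and $B=\tau|t_*|^j$ for $\delta_1\le|t_*|\le2$. Consequently,
$$\text{if }|t_*|\le1\text{ and }\delta_1\le h\le1,\text{ then moving }t_*\text{ away from }0\text{ by }h\text{ increases }B\text{ by at least }\tau h^j. \tag{12}$$

Let $G_i$ be the sum of $B_i$, the $\sigma$-terms of level $i$ in (10), and the sine terms of level $i+1$ in (10), if there are any. Include the sine terms of level $1$ in $G_1$ as well. Then
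$$G:=\Phi+B=G_1+\dots+G_\ell,\qquad G_i(0)=0 .$$

**Lemma 4.3.** We have $\|D^sG_i\|\le C^\ell a_i\delta_i^{-s}$ for $0\le s\le p+1$ and $1\le i\le\ell$.

**Proof.** Fix a point $t$ and a unit vector $d$, and put
$$[\psi]=\sum_{s=0}^{p+1}\frac{\delta_i^s}{s!}\,|\partial_d^s\psi(t)| .$$
This quantity is subadditive and submultiplicative in $\psi$. By Lemma 4.1, $\sum_c[\pi_c]\le C$ over any set of siblings of level at least $i$. Hence $\sum_c[\Pi_c]\le C^\ell$, where the sum runs over all vertices of any one level $i'\ge i$.

For each factor $\sigma(\xi_c)$, $\sin\xi_c$ or $\lambda_c$ that occurs in $G_i$, we have $[\,\cdot\,]\le C$. The $\sigma$-terms therefore contribute at most $C^\ell b_ia_{i-1}\le C^\ell a_i$ to $[G_i]$. The sine terms contribute at most $C^\ell a_i$.

The function $B_i$ is supported in $\delta_i/2\le|t_*|\le\delta_{i+1}$, so $[B_i]\le C\tau\delta_{i+1}^j\le Ca_i$ by (7). Polarization converts these directional bounds into bounds on $\|D^sG_i\|$. □

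Next we bound the rate at which coordinates can be discovered. For $S\subset V$, call $c\in V\setminus S$ *ready* if both of the following hold:

(a) all earlier siblings of $c$ and of its ancestors belong to $S$;

(b) $c$ is a leaf, or at least half of its children belong to $S$.

Let $S^+$ be the union of $S$ and the ready vertices. Put $S_0=\emptyset$ and $S_{k+1}=S_k^+$. Let $t^S$ be obtained from $t$ by setting $t_*$ and all coordinates outside $S$ to zero. Let $c^*$ be the last child of the root.

**Lemma 4.4.** (i) On the open set where $|t_*|<\delta_1/4$ and $|t_c|<\delta_1/4$ for all $c\notin S$, we have $G_i(t)=G_i(t^{S^+})$ for every $i$.

(ii) If $k<(\mu/12)^\ell/a_0$, then $c^*\notin S_k$.

**Proof.** (i) On this set $B_i=0$, while $\nu(\xi_c)=1$ and $\sigma(\xi_c)=0$ for $c\notin S$. Such a coordinate therefore enters (10) only through $\Pi_c\lambda_c\sin\xi_c$. If (a) fails, then $E_e\ge1$ for $e=c$ or for an ancestor $e$ of $c$, and so $\Pi_c=0$. If (b) fails, then the average in (8) is less than $1/2$, and so $\lambda_c=0$.

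(ii) Let $k(c)$ be the first index with $c\in S_k$. Let $k_0(c)$ be the largest value of $k(e)$ over the earlier siblings $e$ of $c$ and of its ancestors, or $0$ if there are none. Put $P_i=\prod_{i'<i}\lceil b_{i'}/2\rceil$. We claim that $k(c)\ge k_0(c)+P_i$ for $c$ of level $i$.

For leaves this follows from (a). Suppose that it holds at level $i$, and let $e_1,e_2,\dots$ be the children of a vertex $c$ of level $i+1$. Then $k_0(e_1)=k_0(c)$ and $k_0(e_{u+1})\ge k(e_u)$. Hence $k(e_u)\ge k_0(c)+uP_i$. By (b), some child with $u\ge\lceil b_i/2\rceil$ enters before $c$ does, which proves the claim.

The same computation for the children of the root, together with (7), gives
$$k(c^*)\ge b_\ell P_\ell\ge2^{-\ell}\prod_{i=1}^\ell b_i\ge(\mu/12)^\ell/a_0 .\qquad\square$$

### 4.2 Encoding by Equality Constraints

Let $U$ be a matrix with $n_0$ rows and orthonormal columns $u_c$ ($c\in V$) and $u_*$. For $R\ge4$ and $x\in R^{n_0}$, put
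$$\Psi_i(x)=\gamma\,\nu\big(\|x\|/(4R)\big)\,G_i(U^Tx).$$
By Lemma 4.3, we can choose $\gamma=C^{-\ell}$, independently of $n_0$, $U$, $R$ and $\tau$, so that
$$\|D^s\Psi_i\|\le\frac{a_i\delta_i^{-s}}{4\ell},\qquad0\le s\le p+1. \tag{13}$$
In particular, $|\Psi_i|\le a_i$ and $\sum_i\|\nabla\Psi_i\|\le1/4$. Now fix
$$R=\max\Big\{4,\ \frac{4\ell}{\gamma\gamma_0\tau\delta_1^{j-1}}\Big\},\qquad\Lambda=\max\{1,a_1^{\kappa-2}\}.$$
Consider the following problem in the variables $(x,w,z)\in R^{n_0}\times R^\ell\times R^\ell$:
$$
\begin{array}{lll}
(\mathrm{CP}_U)\quad&\min&f=\sqrt{R^2+\|x\|^2}-\dfrac1\ell\displaystyle\sum_{i=1}^\ell w_i\\[3mm]
&\text{s.t.}&g_i=a_i^{\kappa-1}\big(w_i-\Psi_i(x)\big)=0,\qquad i=1,\dots,\ell,\\[2mm]
&&g_{\ell+i}=\Lambda\displaystyle\sum_{u=1}^i\big(w_u^2+z_u^2-4a_u^2\big)=0,\qquad i=1,\dots,\ell .
\end{array}
$$
The starting point is $x=0$, $w=0$, $z_i=2a_i$. It is feasible and does not depend on $U$.

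The feasible set consists of the $2^\ell$ graphs
$$w_i=\Psi_i(x),\qquad z_i=\pm\sqrt{4a_i^2-\Psi_i(x)^2}, \tag{14}$$
on which $|z_i|\ge\sqrt3\,a_i$. Each graph is parametrized by $x$ with Lipschitz constant at most $2$.

The constraint $g_i$ is scaled down so that it satisfies (A1). By itself it would violate the error bound. The constraints $g_{\ell+i}$ repair this by confining $w_i$ to a range of size $a_i$.

**Proposition 4.1.** There is $K_0$, depending only on $p$ and $\alpha$, such that $(\mathrm{CP}_U)$ belongs to $\mathcal P(p,\alpha,K_0)$. LICQ holds at every feasible point.

**Proof.** The derivatives of $f$ of orders $1,\dots,p+1$ are bounded in terms of $p$. By (7) and (13), those of $g_1,\dots,g_\ell$ are bounded by $2$. The functions $g_{\ell+i}$ are quadratic, so their $p$-th derivatives are constant if $p\ge2$. If $p=1$, then $\kappa\ge2$ and $\Lambda=1$, so their gradients are $2$-Lipschitz. This proves (A1).

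On the feasible set $f\ge R-1/4$, while $f=R$ at the starting point. This proves (A3). At a feasible point the Jacobian with respect to $(w,z)$ is triangular with nonzero diagonal, which gives LICQ.

To prove (A2), take $(x,w,z)$ with $\eta=\|g(x,w,z)\|_\infty\in(0,1]$, and put $\zeta=\eta^\alpha$. Let $(x,\bar w,\bar z)$ be a point of the form (14) with $z_i\bar z_i\ge0$ for all $i$. Let $I$ be the number of indices $i\ge1$ with $a_i\le\zeta$.

First consider the indices $i\le I$, assuming $I\ge1$. Since $a_1\le\zeta\le1$, we have $\Lambda\ge\zeta^{\kappa-2}$, that is, $\eta/\Lambda\le\zeta^2$. Since $a_{i-1}\le a_i/2$, we also have $\sum_{i\le I}4a_i^2\le6\zeta^2$. The bound $|g_{\ell+I}|\le\eta$ then gives
$$\sum_{i\le I}(w_i^2+z_i^2)\le7\zeta^2,\qquad\sum_{i\le I}(\bar w_i^2+\bar z_i^2)\le6\zeta^2 .$$
These coordinates contribute at most $6\zeta$ to the distance between the two points.

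Now let $i>I$, and put $\eta_i=\eta a_i^{1-\kappa}=\zeta(\zeta/a_i)^{\kappa-1}<a_i$. The bound $|g_i|\le\eta$ gives $|w_i-\bar w_i|\le\eta_i$, and hence $|w_i^2-\bar w_i^2|\le3a_i\eta_i$. Subtracting consecutive quadratic constraints (or using $g_{\ell+1}$ if $i=1$), and noting that $\Lambda\ge a_i^{\kappa-2}$, we get
$$|w_i^2+z_i^2-4a_i^2|\le2\eta/\Lambda\le2a_i\eta_i .$$
Therefore $|z_i-\bar z_i|\le5a_i\eta_i/|\bar z_i|\le3\eta_i$. Since $\kappa>1$, we have $\sum_{i>I}\eta_i\le\zeta/(1-2^{1-\kappa})$.

Altogether, the distance to the feasible set is at most $\big(6+4/(1-2^{1-\kappa})\big)\eta^\alpha$. □

**Proposition 4.2.** There is a constant $C$ with the following property. Let $(x,w,z)$ be feasible for $(\mathrm{CP}_U)$. Suppose that either $\|x\|\ge R$, or both $|u_*^Tx|<1$ and $|u_{c^*}^Tx|<1$. Then $(x,w,z)$ is not $(j,C^{-\ell}\tau)$-stationary.

**Proof.** Let $\rho\in(0,1]$. We move $x$ by at most $\rho/2$ and stay on the same graph (14), so the whole point moves by at most $\rho$. On the graph,
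$$f=W(x)-\frac1\ell\sum_i\Psi_i(x),\qquad W(x)=\sqrt{R^2+\|x\|^2}.$$

If $\|x\|\ge R$, move $x$ towards the origin by $\rho/2$. Along this segment $W$ decreases at rate at least $1/2$, and the other term is $1/4$-Lipschitz. So $f$ decreases by at least $\rho/8$.

Suppose that $\|x\|<R$. Within distance $1$ of $x$ we then have $f=W-(\gamma/\ell)\,G(U^T\cdot)$. Since $\delta_\ell=1$ and $|u_{c^*}^Tx|<1$, the root is unfinished at $t=U^Tx$. Choose the step as follows.

- If $\rho\ge2\delta_1$, move by $h=\rho/2$ along $\pm u_*$, as in (12).
- If $\rho<2\delta_1$, move by $h=\gamma_0\rho/2$ along $u_c$, with $c$ given by Lemma 4.2.

In both cases $G$ increases by at least
$$D=\gamma_0\tau\max\{\delta_1,\rho/2\}^{j-1}h .$$
The coordinate being moved stays in $[-2,2]$, so $W$ changes by at most $2h/R$. By the choice of $R$, this is at most $\gamma D/(2\ell)$. Hence $f$ decreases by at least
$$\frac{\gamma D}{2\ell}\ge\frac{\gamma\gamma_0^2}{2^{j+1}\ell}\,\tau\rho^j .$$

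For a suitable $C$, we have shown in every case that the decrease exceeds $C^{-\ell}\tau\rho^j$. □

### 4.3 Complexity Results

**Theorem 4.1.** Let $q\ge1$, and let $p\ge2$ or $\alpha\le1/2$. Let $j\ge1$ and $\theta=j/q$. There is $M\ge3$, depending only on $p,\alpha$ and $j$, with the following property. Suppose that $\ell\ge1$ and $\epsilon>0$ are such that $\tau=M^\ell\epsilon$ satisfies $\tau^{\theta^i}\le1/M$ for $i=0,\dots,\ell-1$. Consider any method that makes at most
$$M^{-\ell}\,\tau^{-(1+\theta+\dots+\theta^{\ell-1})} \tag{15}$$
evaluations. Then there is a problem in $\mathcal P(p,\alpha,K_0)$ with $2\ell$ constraints on which, with probability at least $2/3$, the output is at distance more than $1/2$ from every $(j,\epsilon)$-stationary point.

**Proof.** Take $M$ larger than $12/\mu$ and larger than the constant in Proposition 4.2. Then (6) holds. Let $N$ be the integer part of (15). By (7) and Lemma 4.4(ii), $c^*\notin S_N$.

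We may assume that the method makes exactly $N$ evaluations, and we regard its output as point number $N+1$. Choose $U$ uniformly at random, independently of the seed of the method.

Consider an auxiliary run. In it, the $k$-th evaluation is answered using the problem in which each $G_i(U^Tx)$ is replaced by $G_i\big((U^Tx)^{S_k}\big)$. Let $x^k$ be the $x$-part of the $k$-th point of this run. Then $x^k$ is a function of the seed and of the columns $u_c$ with $c\in S_{k-1}$.

Conditionally on these, every other column $u$ of $U$ is uniformly distributed on the unit sphere of a subspace of dimension at least $n_0-|V|$. By Chebyshev's inequality,
$$\Pr\big\{\|x^k\|\le4R\ \text{ and }\ |u^Tx^k|\ge\delta_1/4\big\}\le\frac{256R^2}{\delta_1^2\,(n_0-|V|)} .$$
The numbers $R,\delta_1,|V|$ and $N$ do not depend on $n_0$. For large $n_0$, a union bound therefore shows that the following event has probability at least $2/3$: for every $k\le N+1$,
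$$\|x^k\|>4R,\qquad\text{or}\qquad|u_*^Tx^k|<\delta_1/4\ \text{ and }\ |u_c^Tx^k|<\delta_1/4\ \text{ for all }c\notin S_{k-1}. \tag{16}$$

On this event, the data used for the $k$-th answer agree with those of $(\mathrm{CP}_U)$ near the $k$-th point. In the first case of (16), the cutoff in $\Psi_i$ vanishes there. In the second case, Lemma 4.4(i) applies. By induction on $k$, the auxiliary run coincides with the true run on $(\mathrm{CP}_U)$.

Since $c^*\notin S_N$, condition (16) for $k=N+1$ shows that Proposition 4.2 applies to every feasible point within distance $1/2$ of the output. None of these points is $(j,\epsilon)$-stationary.

The probability was taken over $U$ and the seed. Hence some fixed $U$ gives probability at least $2/3$ over the seed alone. By Proposition 4.1, the corresponding problem belongs to $\mathcal P(p,\alpha,K_0)$. □

We can now state the main result.

**Theorem 4.2.** Let $p\ge1$ and $0<\alpha<1$, with $p\ge2$ or $\alpha\le1/2$, and put $q=(p+1)\alpha$. There is $K_0=K_0(p,\alpha)$ such that the following hold for the class $\mathcal P(p,\alpha,K)$, for every $K\ge K_0$ and every integer $j\ge1$.

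(i) If $j<q$, there are constants $A$ and $C'$ such that, for all sufficiently small $\epsilon$,
$$\epsilon^{-q/(q-j)}\log^{-A}(1/\epsilon)\ \le\ N_j(\epsilon)\ \le\ C'\epsilon^{-q/(q-j)} .$$
The upper bound is attained by method (2)–(3). The lower bound already holds for problems with $O(\log\log(1/\epsilon))$ constraints.

(ii) If $j\ge q$, then $\epsilon^sN_j(\epsilon)\to\infty$ as $\epsilon\downarrow0$, for every $s>0$.

**Proof.** (i) The upper bound is Theorem 3.1(i). For the lower bound, note that $\theta<1$. Put $H=\log(1/\epsilon)$, and let $\ell$ be the largest integer with $\theta^\ell H\ge2\log M$. For small $\epsilon$ we have
$$1\le\ell\le\frac{\log H}{\log(1/\theta)},$$
so $M^\ell$ is at most a fixed power of $H$.

Consequently $\tau=M^\ell\epsilon\le\epsilon^{1/2}$ for small $\epsilon$, and $\tau^{\theta^i}\le\exp(-\theta^\ell H/2)\le1/M$ for $i<\ell$. Thus Theorem 4.1 applies.

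By the maximality of $\ell$, we have $\tau^{\theta^\ell}\ge\exp(-\theta^\ell H)\ge M^{-2/\theta}$. The quantity (15) is therefore
$$M^{-\ell}\tau^{-(1-\theta^\ell)/(1-\theta)}\ \ge\ M^{-\ell}\,M^{-2/(\theta(1-\theta))}\,(M^\ell\epsilon)^{-1/(1-\theta)} .$$
Since $1/(1-\theta)=q/(q-j)$, the lower bound follows.

(ii) If $q<1$, then $\mathcal P(p,1/(p+1),K)\subset\mathcal P(p,\alpha,K)$. So we may assume that $q\ge1$. Fix $\ell>s$. For small $\epsilon$, Theorem 4.1 applies with $\theta\ge1$ and gives $N_j(\epsilon)\ge M^{-\ell}(M^\ell\epsilon)^{-\ell}$. □

**Remark 4.1.** The proof of Theorem 4.1 uses only that an evaluation is determined by the data near the evaluation point. It therefore covers methods that use derivatives of every order.

The hard problems satisfy LICQ, though not uniformly. By Remark 2.1, the first-order lower bound applies in particular to the task of approaching a feasible point with KKT residual less than $\epsilon$.

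For $\alpha\le1/2$ we have $\Lambda=1$. All derivatives of orders $1,\dots,p+1$ of the hard problems are then uniformly bounded on $\{\|g\|_\infty\le1\}$. For $\alpha>1/2$ their quadratic constraints have large Hessians, which (A1) permits when $p\ge2$.

**Remark 4.2.** With a fixed number $2\ell$ of constraints, Theorem 4.1 gives the exponent $1+\theta+\dots+\theta^{\ell-1}$. For instance, let $\alpha=1/2$ and $j=1$. If $p=2$, four constraints force the exponent $5/3$, which exceeds the unconstrained exponent $3/2$. If $p=1$, then $2\ell$ constraints force the exponent $\ell$.

We do not know the exact exponent for a fixed number of constraints, or whether the logarithm in Theorem 4.2(i) can be removed. We claim no lower bound for $p=1$ and $\alpha>1/2$.
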